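# When the response to a capacity loss peaks: a single-peak law for constant capacity and log-concave demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jakšič et al. conjectured that postponing an announced capacity loss never raises the current inventory target. Wang and Dong refuted this in a three-period model with two-point demand. We find the law that replaces the conjecture in the long-horizon backlogged model with constant capacity above mean demand and one outage of fixed depth and length. For log-concave demand, positive linear holding and backlog costs $h,b$, and any discount factor in $(0,1]$, the target is single-peaked in the date of the outage. The conclusion can fail without log-concavity. For undiscounted costs and a log-concave density, the conjectured order holds at every cost ratio exactly when demand never exceeds capacity or never falls below the per-period loss. In the remaining cases we locate the peak. Its date is asymptotic to an explicit multiple of $\log(b/h)$ as $b/h\to\infty$, and to an explicit multiple of $\varepsilon^{-2}/\log(1/\varepsilon)$ as spare capacity $\varepsilon$ vanishes. Up to that date, every postponement strictly raises the target.

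## 1 Introduction

A manufacturer with advance capacity information must translate the date of a coming outage into a stock level for today. The usual intuition is that the required precaution fades with distance, so that the target climbs steadily as the outage approaches. Heuristics and restricted policy searches depend on knowing whether the response really has this shape.

Jakšič et al. [9, Conjecture 1] formalized the intuition: of two equal capacity reductions, the earlier should give the weakly higher current base-stock level. Wang and Dong [15] disproved the conjecture and classified the comparison for three periods, two-point demand and unequal baseline capacities. They left open longer horizons and other demand laws, unimodal ones in particular. Their work raises two questions. Does the reversal occur in an ordinary stationary plant, where the scenarios differ only in timing? If it does, what structure remains?

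Take exponential demand with mean 1, capacity $\log 4$ per period (utilization about 72%), holding cost 1 and backlog cost 19. A one-period shutdown next period raises today's target by about 1.024. The same shutdown one period later raises it by about 1.215. The conjecture therefore fails in a textbook system.

We prove four results for the long-horizon model with constant capacity and a single outage.

1. For log-concave demand, continuous or discrete, the target is single-peaked in the outage date (Theorem 3.3). With a density, it is strictly increasing before the peak.
2. Suppose that costs are undiscounted, the density is log-concave, and demand can both exceed capacity and fall below the per-period loss. When the stationary target is large, we determine up to constants, at every date, how much of the loss the current target leaves uncovered (Theorem 4.3).
3. Under the same assumptions we obtain the leading asymptotics of the peak date, including the constant, at high service levels and in heavy traffic (Theorem 4.4). This yields an exact criterion for the conjecture to hold at every cost ratio.
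4. For a log-concave density and any prior on dates up to the peak, imposing the conjectured order removes the whole current-period value of knowing the date (Proposition 5.1).

Federgruen and Zipkin [5] established modified base-stock policies for capacitated systems. Kapuściński and Tayur [10] treated periodic demand, and Özer and Wei [12] treated advance demand information. Tayur [13] and Glasserman [7] expressed the stationary target through the maximum of a random walk, and Glasserman obtained its asymptotics. We study the transient target before a known outage.

Our closest source is [15], from which we take the derivative operator and its translation inequality. The single-peak proof uses the classical variation-diminishing property of log-concave kernels [8]. Counting sign changes of a time increment is also a familiar device for parabolic equations and free boundaries [1, 6]. The factor $n^{-3/2}$ in Section 4 is the classical order for random walks kept positive [14]; we prove the uniform bounds that we need. To our knowledge, the single-peak law and the location of the peak are new.

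Section 2 sets up the model. Section 3 proves the single-peak law and explains its mechanism. Section 4 estimates the response and locates the peak, Section 5 treats decision costs, and Section 6 concludes. The appendices contain the long-horizon limit, the random-walk estimates and the calculations for the examples.

## 2 Model and motivating examples

### 2.1 Model formulation

Orders arrive immediately, shortages are backlogged, and ordering is free. Write $x^\pm=\max(\pm x,0)$ and $x\wedge y=\min(x,y)$. The end-of-period loss is $\ell(x)=hx^++bx^-$ with $h,b>0$, and the discount factor is $\alpha\in(0,1]$. For periods $t=0,\dots,T$ with known capacities $q_t$, let $V_{T+1}=0$ and

$$
J_t(y)=\mathbb E[\ell(y-D)+\alpha V_{t+1}(y-D)],\qquad V_t(x)=\min_{0\le z\le q_t}J_t(x+z).
$$

The current target is the smallest minimizer of $J_0$.

Demands are independent copies of $D\ge0$, which has mean $\mu>0$ and a finite exponential moment. Normal capacity is $c>\mu$. An *outage* has depth $\eta\in(0,c]$ and length $m\ge1$. Its *date* $n\ge m$ is its last period. Thus $q_t=c-\eta$ for $n-m<t\le n$, and $q_t=c$ otherwise.

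Demand either has a density or is integer-valued. In the second case $c$ and $\eta$ are integers, and all functions are read on $\mathbb Z$. Demand is *log-concave* if its density or mass function $f$ has interval support and is log-concave there. Examples include the uniform, truncated normal, gamma with shape at least one, Poisson, binomial and geometric laws.

Put $G(y)=h-(h+b)\Pr(D>y)$. For nondecreasing $\phi$ define

$$
\Phi_q\phi(x)=\phi(x)^++\bigl(\phi(x+q)\wedge0\bigr),\qquad
\mathcal L_q\phi(y)=G(y)+\alpha\,\mathbb E\,\Phi_q\phi(y-D).
$$

By [15, Lemma 3.1], the right derivatives satisfy $J_t'=\mathcal L_{q_{t+1}}J_{t+1}'$, starting from $J'_{T+1}=0$. The long-horizon marginal costs and targets are

$$
g_0=g=\lim_{T\to\infty}\mathcal L_c^T0,\qquad
g_n=\begin{cases}\mathcal L_{c-\eta}\,g_{n-1},&1\le n\le m,\\ \mathcal L_c\,g_{n-1},&n>m,\end{cases}
\qquad s_n=\min\{y:g_n(y)\ge0\}.
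$$

Here $s=s_0$ is the stationary target. For $n\ge m$, $s_n$ is the target when the outage has date $n$. The conjectured order is $s_m\ge s_{m+1}\ge\cdots$.

**Lemma 2.1 (Long-horizon limit).**

(a) *The limit $g$ exists and satisfies $g=\mathcal L_cg$. Each $g_n$ is nondecreasing, grows at most linearly and takes both signs. It is continuous if demand has a density. For an outage with date $n$, $J_0'\to g_n$ pointwise as $T\to\infty$.*

(b) *For a log-concave density, $s_n\to s$. If also $\Pr(D>c)>0$, then $s_n$ is the only zero of $g_n$, and the finite-horizon targets converge to it.*

The proof is in Appendix A. By (b), each strict reversal that we obtain for a density also occurs at all sufficiently long finite horizons. These are instances of the model in [9], with independent capacities in $\{c-\eta,c\}$ observed through the end of the horizon.

We use the inequality $\Phi_c\phi(x-\eta)\le\Phi_{c-\eta}\phi(x)\le\Phi_c\phi(x)$ from [15, proof of Proposition 4.1]. The operator $\mathcal L_q$ preserves order. Since $G$ is nondecreasing, it also satisfies $\mathcal L_q(\phi(\cdot-t))\ge(\mathcal L_q\phi)(\cdot-t)$ for $t\ge0$. Induction gives

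$$
g_{n-1}(\cdot-\eta)\le g_n\le g_{n-1}\quad(1\le n\le m),\qquad
g(\cdot-(n\wedge m)\eta)\le g_n\le g\quad(n\ge0).\tag{1}
$$

In particular $s\le s_n\le s+m\eta$.

Throughout, $X=D-c$, and $S_j$ is the random walk with steps $X$ and $S_0=0$. We write $M_n=\max_{0\le j\le n}S_j$ and $M=M_\infty$. When demand has a density,

$$
0=g(s)=G(s)+\alpha\,\mathbb E[g(s-X)\wedge0],\qquad\text{so } G(s)\ge0.\tag{2}
$$

### 2.2 Two examples

Both examples have $\alpha=h=m=1$ and are verified in Appendix C.

*A reversal with smooth demand.* For exponential demand with mean 1, $c=\eta=\log4$ and $b=19$,

$$
s=\log400,\qquad s_1-s\approx1.024,\qquad s_2-s\approx1.215 .
$$

*Several peaks without log-concavity.* Let $D$ equal 2 with probability $3/4$ and 7 otherwise, and let $c=\eta=4$. For an open interval of backlog costs,

$$
s_1<s_2>s_3<s_4 .
$$

A shape theorem therefore needs a hypothesis on demand, even when capacity is constant.

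## 3 Shape of the temporal comparison

### 3.1 The single-peak law

Call a function $u$ *downcrossing* if there are no $x<x'$ with $u(x)<0<u(x')$. Both parts of the Bellman operator preserve this property of differences.

**Lemma 3.1 (Preservation of a single crossing).**

(a) *If $\phi,\tilde\phi$ are nondecreasing and $\tilde\phi-\phi$ is downcrossing, then so is $\Phi_q\tilde\phi-\Phi_q\phi$.*

(b) *Let demand be log-concave, and let $u$ be downcrossing with at most linear growth. Put $\Pi_\pm(y)=\mathbb E\,u(y-D)^\pm$. Then*

$$
\Pi_+(y)\,\Pi_-(y')\ge\Pi_-(y)\,\Pi_+(y')\qquad(y<y'),\tag{3}
$$

*and $\mathbb E\,u(\cdot-D)$ is downcrossing.*

*Proof.* (a) Suppose that the difference is negative at $x$ and positive at $x'>x$. Choose nonzero levels $k,k'$ with

$$
\Phi_q\tilde\phi(x)<k<\Phi_q\phi(x)\le\Phi_q\phi(x')<k'<\Phi_q\tilde\phi(x').
$$

Take $y=x$ if $k>0$, and $y=x+q$ if $k<0$. Then $\tilde\phi(y)<k<\phi(y)$. Likewise there is $y'$ with $\phi(y')<k'<\tilde\phi(y')$. Since $\tilde\phi(y)<\tilde\phi(y')$, we have $y<y'$. This contradicts the hypothesis.

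(b) If $u(x)>0>u(x')$, then $x<x'$, and log-concavity gives

$$
f(y-x)f(y'-x')\ge f(y-x')f(y'-x).
$$

Multiply by $u(x)^+u(x')^-$ and integrate or sum to obtain (3). Inequality (3) rules out having both $\Pi_+(y)<\Pi_-(y)$ and $\Pi_-(y')<\Pi_+(y')$. ∎

The next lemma uses the nonnegativity of demand instead of log-concavity.

**Lemma 3.2 (Persistence of descent).** *If*

$$
s_{n+1}\le s_n\quad\text{and}\quad g_{n+1}\ge g_n\ \text{ on }(-\infty,s_{n+1}]\tag{4}
$$

*holds at some $n\ge m$, then it holds at every later index. At each such index, $g_{n+1}\wedge0\ge g_n\wedge0$ everywhere.*

*Proof.* The last assertion follows from (4), because $g_{n+1}\ge0$ above $s_{n+1}$. Hence $\Phi_cg_{n+1}\ge\Phi_cg_n$ on $(-\infty,s_{n+1}]$. Since $D\ge0$, we get $g_{n+2}\ge g_{n+1}$ on that half-line. Evaluating at its endpoint gives $s_{n+2}\le s_{n+1}$, so (4) holds at $n+1$. ∎

**Theorem 3.3 (Single-peak law).** *Let demand be log-concave, with $c>\mu$, $0<\eta\le c$, $m\ge1$, $h,b>0$ and $0<\alpha\le1$.*

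(a) *The sequence $(s_n)_{n\ge m}$ has a first maximizer $n^*$, and*

$$
s_m\le s_{m+1}\le\dots\le s_{n^*}\ge s_{n^*+1}\ge s_{n^*+2}\ge\cdots .
$$

(b) *If demand has a density and $\Pr(D<\eta)\Pr(D>c)=0$, then $n^*=m$.*

(c) *If demand has a density, the inequalities before $s_{n^*}$ are strict, and (4) holds for all $n\ge n^*$.*

*Proof.* For $n\ge m$ write $g_{n+1}-g_n=\alpha\,\mathbb E\,v_n(\cdot-D)$, where

$$
v_m=\Phi_cg_m-\Phi_{c-\eta}g_{m-1},\qquad v_n=\Phi_cg_n-\Phi_cg_{n-1}\quad(n>m).
$$

(a) We have

$$
v_m(x)=\bigl[g_m(x)^+-g_{m-1}(x)^+\bigr]+\bigl[(g_m(x+c)\wedge0)-(g_{m-1}(x+c-\eta)\wedge0)\bigr].
$$

By (1), the first bracket is nonpositive and vanishes for $x<s_{m-1}$. The second is nonnegative by (1), and it vanishes for $x\ge s_{m-1}$ because $\eta\le c$. Thus $v_m$ is downcrossing. By Lemma 3.1 and induction, so are $v_n$ and $g_{n+1}-g_n$ for all $n\ge m$.

If $s_{n+1}<s_n$, then $g_{n+1}(s_{n+1})\ge0>g_n(s_{n+1})$. The downcrossing property gives (4), so the targets never rise again.

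The maximum is attained. In the integer case the sequence takes finitely many values, and in the density case $s\le s_n\to s$.

(b) Suppose that $D\le c$ almost surely. Then (2) gives $g_{n+1}(s_n)\ge G(s_n)\ge G(s)\ge0$ for every $n\ge m$, so the targets are nonincreasing.

Suppose instead that $D\ge\eta$ almost surely. For $y\le s_m\le s_{m-1}+\eta$, we have $y-D<s_{m-1}$ almost surely, and $v_m\ge0$ there. Hence $g_{m+1}\ge g_m$ on $(-\infty,s_m]$, which gives (4) at $m$.

(c) Let $n\ge m$ be the first index with $s_{n+1}\le s_n$. It suffices to prove (4) at $n$, since then $n=n^*$.

Form $\Pi_\pm$ from $v_n$. Because $g_{n+1}(s_n)\ge0=g_n(s_n)$, we have $\Pi_+(s_n)\ge\Pi_-(s_n)$. If $\Pi_-(s_n)>0$, then (3) gives $\Pi_+\ge\Pi_-$ on $(-\infty,s_n]$, which proves (4). It remains to consider $\Pi_-(s_n)=0$.

If $n=m$, then $v_m^-=g_{m-1}^+$ on $(-\infty,s_m]$. So $\Pi_-$ is nondecreasing on this half-line and vanishes on all of it. Again (4) holds.

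If $n>m$, then $s_{n-1}<s_n$. By (b), $\Pr(D>c)>0$, so $c$ is interior to the support of $D$. On $(s_{n-1}-c,\,s_n-c)$ we have $\Phi_cg_n<0\le\Phi_cg_{n-1}$. The point $s_n-D$ lies in this interval with positive probability, so $\Pi_-(s_n)=0$ is impossible. ∎

For a log-concave density, one comparison therefore decides the conjecture at all dates: it holds if and only if $s_m\ge s_{m+1}$.

### 3.2 Economic mechanism

From here through Section 4, demand has a log-concave density and $\alpha=1$. We normalize $h=1$, and write $r=b/h$ and $a=s-c$.

Covering the whole loss would give the target $\bar s_n=s+(n\wedge m)\eta$. The *uncovered loss* is

$$
d_n=\bar s_n-s_n\in[0,m\eta].
$$

For $x\ge0$ define

$$
\psi(x)=-g(s-x),\qquad e_n(x)=g_n(\bar s_n-x)-g(s-x),\qquad \hat e_n=e_n\wedge\psi .
$$

These functions are nonnegative, by (1) in the case of $e_n$. Also $e_0=0$ and $e_n(d_n)=\psi(d_n)$.

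Let $K\phi(x)=\mathbb E[\phi(x+X);\,x+X>0]$. The stationary equation becomes

$$
\psi(x)=(1+r)\Pr(x+X>a)-1+K\psi(x).\tag{5}
$$

In the equation for $g_n(\bar s_n-x)$, the function $g_{n-1}\wedge0$ is evaluated at $\bar s_{n-1}-(x+X)$, both for $n\le m$ and for $n>m$. Its value there is $(\hat e_{n-1}-\psi)(x+X)$ if $x+X>0$, and zero otherwise. Adding (5) gives the exact recursion

$$
e_n=\lambda_n+\omega_n+K\hat e_{n-1},\tag{6}
$$

where

$$
\lambda_n(x)=(1+r)\Pr\bigl(a<x+X\le a+(n\wedge m)\eta\bigr),\qquad
\omega_n(x)=\mathbb E\,g_{n-1}(\bar s_n-x-D)^+ .
$$

The two source terms are two reasons to cover less than the whole loss.

The term $\omega_n$ is the cost of surplus stock. Demand around the outage may be so low that some of the lost capacity would have stood idle. This affects today's decision only if the plant does not return to its target before then, so the effect fades with distance.

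The term $\lambda_n$ records that stock built for the outage also protects against shortages in the meantime, which lowers the value of a further unit. This effect accumulates with distance.

The conjecture describes the second effect. When the stationary target is high, a shortage takes many periods to develop, and the first effect dominates over a long range of dates.

## 4 Sensitivity and the location of the peak

Fix the density, the length $m$, and numbers $\bar c>\mu$ and $\eta_0>0$ with

$$
\Pr(D>\bar c)>0,\qquad\Pr(D<\eta_0)>0 .
$$

We allow $\mu<c\le\bar c$, $\eta_0\le\eta\le c$ and $r>0$. Constants $C,C_0,\dots$, and those implied by $\lesssim,\gtrsim,\asymp$, depend only on the density, $m$, $\bar c$ and $\eta_0$.

The function $\Lambda(\gamma)=\log\mathbb E e^{\gamma X}$ has a unique positive zero $\theta$, interior to its domain (Appendix B). Put $I=-\min\Lambda>0$ and

$$
A_n=(n+1)^{-3/2}e^{-nI},\qquad B_n=\Pr(M_n>a\mid M>a),
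$$

with $B_n=0$ for $n\le0$. These measure the two effects described in Section 3.2.

### 4.1 A two-sided sensitivity estimate

Let $R=m\bar c$. Choose small constants $\delta,p>0$ so that $[\mu-2\delta,\bar c+2\delta]$ is interior to the support of $D$ and, for all admissible $c$,

$$
\Pr(\delta<X<2\delta)\ge p,\qquad\Pr(X<-\delta)\ge p,\qquad\Pr(D<\eta_0-5\delta)\ge p .
$$

Under $\Pr_x$, let $Z_j=x+S_j$ and $\tau=\min\{j\ge1:Z_j\le0\}$. Then $K^j\phi(x)=\mathbb E_x[\phi(Z_j);\tau>j]$. Define

$$
U_n(y,t)=\sum_{j=1}^n\Pr\nolimits_0(\tau>j,\ y<S_j\le y+t).
$$

**Lemma 4.1 (Random-walk estimates).** *If $\delta$ is small enough, the following hold.*

(a) *For $y\ge0$, $0<t\le R$ and $1\le n\le\infty$,*

$$
t\Pr(M_n>y)\lesssim U_n(y,t)\lesssim\Pr(M_n>y),\qquad U_\infty(y,t)\lesssim te^{-\theta y},
$$

*and $e^{-\theta(y+C)}\le\Pr(M>y)\le e^{-\theta y}$.*

(b) *For $0\le x\le y$,*

$$
\sum_{j=1}^n\Pr\nolimits_x(\tau>j,\ y<Z_j\le y+R)\lesssim(1+x)\Pr(M_n>y-x).
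$$

(c) *For $n\ge0$, we have $K^n\mathbf 1_{[0,R]}(x)\lesssim A_n$ on $[0,R]$, and $K^n\mathbf 1_{[0,R]}(x)\lesssim e^{\theta x}/(n+1)$ on $[0,\infty)$. Also $K^n\mathbf 1_{[0,\delta]}(0)\gtrsim A_n$.*

The proof is in Appendix B. The first identity in the next lemma is the known shortfall formula [7, 13].

**Lemma 4.2 (The stationary marginal cost).** *We have $\Pr(M+D>s)=1/(1+r)$. If $a\ge\delta$, then*

$$
(1+r)\Pr(M>a)=1,\qquad \bigl|a-\theta^{-1}\log(1+r)\bigr|\le C,\tag{7}
$$

*and $\psi(t)\asymp t$ on $[0,\delta]$, $g(s+\delta)\gtrsim1$, and $g(s+R)\lesssim1$.*

*Proof.* Iterate (5) from $x=0$, where $\psi(0)=0$. The remainder vanishes because $\psi$ grows at most linearly and $\mathbb E[1+S_j;S_j>0]\to0$. The duality identity (15) in Appendix B then gives $(1+r)\Pr(M+X>a)=1$, which is the first claim. Since $(M+X)^+$ has the law of $M$, Lemma 4.1(a) gives (7).

For $0<t\le\delta$, the increment $\Delta(x)=\psi(x+t)-\psi(x)$ satisfies

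$$
\Delta(x)=(1+r)\Pr(a-t<x+X\le a)+K\Delta(x)+\mathbb E[\psi(x+X+t);\,-t<x+X\le0].
$$

Iteration yields

$$
\psi(t)=(1+r)U_\infty(a-t,t)+\mathbb E_0[\psi(S_\tau+t);\,S_\tau>-t].
$$

The first term is $\asymp t$ by Lemma 4.1(a) and (7). The second lies in $[0,(1-p)\psi(t)]$. Hence $\psi(t)\asymp t$.

Subtracting (2) from the equation for $g(s+\delta)$ gives $g(s+\delta)\ge\mathbb E[\psi(X);0<X\le\delta]\gtrsim1$. Finally, iterating $g(y)\le1+\mathbb E\,g(y-D)^+$ gives $g(s+R)\le\sum_{j\ge0}\Pr(D_1+\dots+D_j\le R)$. ∎

**Theorem 4.3 (Uncovered loss at every date).** *Under the assumptions of this section, there are constants $C$ and $n_0$ such that, whenever $s\ge C$,*

$$
C^{-1}\,(A_n+B_{n-n_0})\ \le\ s+m\eta-s_n\ \le\ C\,(A_n+B_{n+n_0})\qquad(n\ge m).
$$

*Proof.* Take $n_0=\lceil R/\delta\rceil$ and assume $a\ge(2n_0+1)\delta$. By (7), $B_j=(1+r)\Pr(M_j>a)$. Appending $n_0$ upward steps after a first passage shows that

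$$
(1+r)\Pr(M_j\ge a-R)\le p^{-n_0}B_{j+n_0}.\tag{8}
$$

*Step 1: the lower bound.* Suppose that $0\le\phi\le\psi(\delta)$ and $e_j\ge\phi$. Then $\hat e_j\ge\phi$ on $[\delta,\infty)$. Repeated use of (6) gives

$$
e_{j+i}(x)\ge\mathbb E_x[\phi(Z_i);\ Z_1,\dots,Z_i\ge\delta].\tag{9}
$$

By (1), for $x\le4\delta$,

$$
e_m(x)\ge\omega_m(x)\ge\mathbb E\,g(s+\eta-x-D)^+\ge p\,g(s+\delta)\gtrsim1 .
$$

Apply (9) with $j=m$ and $\phi$ a small constant multiple of $\mathbf 1_{[0,4\delta]}$. From $x\in[0,\delta]$, take one step in $(\delta,2\delta)$. Then stay above the point reached and finish within $\delta$ of it. Lemma 4.1(c) gives $e_n(x)\gtrsim A_n$.

On $[R,\infty)$ we have $\hat e_j=e_j$, because $d_j\le R$. For $R\le x\le a$, iterate (6) along paths that stay above $x$ to get

$$
e_j(x)\ge(1+r)\,U_j(a-x,\eta_0)\gtrsim B_j .
$$

Apply (9) with $\phi$ a small constant multiple of $B_j\mathbf 1_{[R,a]}$, using $n_0$ steps in $(\delta,2\delta)$. Together the two estimates give

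$$
e_n(x)\gtrsim A_n+B_{n-n_0}\qquad(0\le x\le\delta,\ n\ge m).\tag{10}
$$

If $d_n\le\delta$, then $d_n\asymp\psi(d_n)=e_n(d_n)$, and the lower bound follows. If $d_n>\delta$, it is immediate.

*Step 2: an upper bound in terms of exceptional dates.* Write $\|e_j\|=\sup_{[0,R]}e_j$. Lemma 4.2 and $e_j(d_j)=\psi(d_j)$ give $d_j\lesssim\|e_j\|$.

The function $w_j=e_j-\hat e_j=g_j(\bar s_j-\cdot)^+$ is nonincreasing, is at most $e_j(0)$, and vanishes beyond $d_j$. For $j\ge m$ we have $\omega_{j+1}=\mathbb E\,w_j(\cdot+D)$. Using $g_{j-1}\le g$, the bound $g(s+R)\lesssim1$ and the boundedness of $f$, we obtain

$$
\omega_j\lesssim\mathbf 1_{[0,R]}\quad(j\le m),\qquad
\omega_{j+1}\lesssim d_j\|e_j\|\,\mathbf 1_{[0,R]}\quad(j\ge m).\tag{11}
$$

Iterate (6), using $\hat e_j\le e_j$ and Lemma 4.1(b). For $x\le a$,

$$
e_n(x)\lesssim(1+x)(1+r)\Pr(M_n>a-x)+\sum_{j=1}^nK^{n-j}\omega_j(x).\tag{12}
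$$

Put $H_n=A_n+B_{n+n_0}$. By (8), (11), (12) and Lemma 4.1(c), there is $C_0\ge1$ with

$$
\|e_n\|\le C_0\Bigl(H_n+\sum_{j=m}^{n-1}A_{n-j}\,d_j\|e_j\|\Bigr).
$$

The sequence $(j+1)^{-3/2}$ is summable and dominates a constant multiple of its own convolution square. Since $B_j$ is nondecreasing, it follows that $\sum_{j\le n}A_{n-j}H_j\le C_2H_n$.

Set $\zeta=\delta\wedge(2C_0C_2)^{-1}$. Call $j\ge m$ *exceptional* if $d_j>\zeta$, and let $\nu_n$ count the exceptional $j<n$. With $C_1=2C_0(1+RC_2)$, we claim that

$$
\|e_n\|\le C_1^{1+\nu_n}H_n\qquad(n\ge m).\tag{13}
$$

Indeed, an exceptional $j<n$ has $1+\nu_j\le\nu_n$. Induction therefore bounds $\|e_n\|/H_n$ by

$$
C_0\bigl(1+\zeta C_2C_1^{1+\nu_n}+RC_2C_1^{\nu_n}\bigr)\le C_1^{1+\nu_n}.
$$

*Step 3: few dates are exceptional.* We show that $\nu_N\le\bar\nu$, for a constant $\bar\nu$, whenever $N\ge m$ and $NB_{N+n_0}\le1$.

Use the test functions $\varphi_i(x)=\Pr(M_i+R\ge x)$. They equal 1 on $[0,R]$, and $\mathbb E\,\varphi_i(y-X)=\varphi_{i+1}(y)$ for $y>R$. All integrals below are over subsets of $[0,\infty)$. A change of variables gives

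$$
\int\varphi_i\,K\hat e_j\le\int\varphi_{i+1}\hat e_j-\int_0^R\hat e_j(y)\Pr(X>y)\,dy .
$$

Since $w_j$ is supported in $[0,R]$ and $\Pr(D\le y)\le\Pr(X\le y)$, we also have, for $j\ge m$,

$$
\int\varphi_i\,\omega_{j+1}\le\int\varphi_{i+1}w_j-\int_0^Rw_j(y)\Pr(X>y)\,dy .
$$

For $i<N$, inequality (8) gives $\int\varphi_i\lambda_j\le(1+r)\int_a^{a+R}\varphi_{i+1}\lesssim B_{N+n_0}$.

Let $Y_j=\int\varphi_{N-j}e_j\ge0$. By (6) and (11), $Y_m\lesssim1$. For $m\le j<N$, adding the three estimates gives

$$
Y_{j+1}\le Y_j+CB_{N+n_0}-\int_0^Re_j(y)\Pr(X>y)\,dy .
$$

The subtracted integrals therefore have a sum bounded by a constant. At an exceptional date $e_j\ge\psi$ on $[0,\zeta]$, so its integral is at least $p\int_0^\zeta\psi\gtrsim1$. This bounds $\nu_N$.

*Step 4: completion.* By (13), there is $C_3$ such that $d_j$ and $\|e_j\|$ are at most $C_3H_j$ whenever $\nu_j\le\bar\nu$. Fix an integer $N_0\ge\max(m,2C_3/\zeta)$.

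If $B_{n+n_0}>1/N_0$, then $d_n\le R\le RN_0H_n$. Otherwise Step 3 gives $\nu_{n\wedge N_0}\le\bar\nu$. For $N_0\le j\le n$ we have $H_j\le2/N_0$, so by induction no such $j$ is exceptional. Hence

$$
d_j\lesssim\|e_j\|\lesssim H_j\quad(m\le j\le n)\qquad\text{whenever }B_{n+n_0}\le1/N_0.\tag{14}
$$

This proves the upper bound. ∎

### 4.2 The peak at high service levels and in heavy traffic

**Theorem 4.4 (Location of the peak).** *Let $\alpha=1$, and let demand have a log-concave density with variance $\sigma^2$. Fix $m$.*

(a) *Fix $c>\mu$ and $\eta\le c$ with $\Pr(D>c)>0$ and $\Pr(D<\eta)>0$. As $r=b/h\to\infty$,*

$$
n^*\sim\frac{t^*}{\theta}\log r,\qquad\text{where }\ t^*=\sup_{\gamma>\theta}\frac{\gamma-\theta}{\Lambda(\gamma)+I}\in(0,\infty).
$$

(b) *Fix $r>0$ and $\eta_0\le\mu$ with $\Pr(D<\eta_0)>0$. As $\varepsilon=c-\mu\downarrow0$ with $\eta_0\le\eta\le c$,*

$$
n^*\sim\frac{\sigma^2\log^2(1+r)}{24\,\varepsilon^2\log(1/\varepsilon)} .
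$$

*In both limits $s+m\eta-s_{n^*}\to0$, while $s_{n^*}-s_m$ stays bounded away from zero.*

*Proof.* In both limits $s\to\infty$, by the shortfall formula and Lemma 4.1(a). So Theorem 4.3 applies. For $m\le i<j$, the single-peak law shows that $d_i>d_j$ implies $n^*>i$, and that $d_i<d_j$ implies $n^*<j$.

*High service levels.* By (7), $a=\theta^{-1}\log r+O(1)$. Let $t_0=1/\Lambda'(\theta)$. The ratio defining $t^*$ tends to zero as $\gamma\downarrow\theta$. It is at most $(\gamma-\theta)/\Lambda(\gamma)$, which decreases strictly from $t_0$ on the domain of $\Lambda$. Hence $0<t^*<t_0$.

For $0<t<t^*$, choose $\gamma>\theta$ with $\gamma-\theta-t\Lambda(\gamma)>tI$. Doob's inequality gives $B_j\lesssim e^{j\Lambda(\gamma)-(\gamma-\theta)a}$. Theorem 4.3 then yields

$$
d_{\lfloor ta\rfloor}=e^{-tIa+o(a)}\qquad(0<t<t^*).
$$

Comparing two such values of $t$ shows that $\liminf n^*/a\ge t^*$.

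Now put $\beta(t)=\sup_{\gamma\in\mathbb R}\{\gamma-\theta-t\Lambda(\gamma)\}$. This function is convex, with $\beta(t^*)\le t^*I$ and $\beta(t_0)=0$. So on $(t^*,t_0)$ it is continuous and less than $t^*I$. For $t$ in this interval and $j\sim ta$, Cramér's theorem [4, Theorem 2.2.3] gives

$$
B_j\ge(1+r)\Pr(S_j>a)=e^{-\beta(t)a+o(a)} .
$$

Choose $t'<t^*$ with $t'I>\beta(t)$. Then $d_{\lfloor t'a\rfloor}<d_{\lfloor ta\rfloor}$ for large $r$. Letting $t\downarrow t^*$ gives $\limsup n^*/a\le t^*$.

*Heavy traffic: the upper bound.* Taylor expansion gives $\theta\sim2\varepsilon/\sigma^2$ and $I=O(\varepsilon^2)$. By (7), $a\sim\sigma^2\log(1+r)/(2\varepsilon)$. We must therefore prove that

$$
n^*\sim N_a:=\frac{a^2}{6\sigma^2\log a}.
$$

Let $j\sim tN_a$ with $t>0$ fixed, and let $y\sim a$. Then $jI\to0$ and $j\varepsilon=o(a)$. Apply Doob's exponential inequality and the moderate deviation principle [4, Theorem 3.7.1] to the fixed centered law of $D-\mu$. They give $\log\Pr(M_j>y)\sim-a^2/(2\sigma^2j)$. Hence

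$$
A_j\sim j^{-3/2}=a^{-3+o(1)},\qquad\Pr(M_j>y)=a^{-3/t+o(1)} .
$$

By Theorem 4.3, $d_{\lfloor N_a\rfloor}=a^{-3+o(1)}$, whereas $d_{\lfloor tN_a\rfloor}=a^{-3/t+o(1)}$ for $t>1$. Thus $\limsup n^*/N_a\le1$.

*Heavy traffic: the lower bound.* Bounds up to constants cannot separate two dates of the same order before the peak. We use the pointwise conclusion of Lemma 3.2 instead.

Fix $t\in(0,1)$ and suppose that $n=\lfloor tN_a\rfloor\ge n^*$ along a sequence $\varepsilon\downarrow0$. By Theorem 3.3(c) and Lemma 3.2,

$$
\hat e_n\le\hat e_{n+1}\le\lambda_{n+1}+\omega_{n+1}+K\hat e_n .
$$

Let $L=a/(\log a)^{1/4}$, so that $L=o(a)$ and $L/\sqrt n\to\infty$. Let $\xi$ be the first exit time of $Z$ from $(0,L]$. The function $\hat e_n$ is bounded, so iterating up to $\xi$ gives

$$
\hat e_n(\delta)\le\mathbb E_\delta\sum_{j<\xi}(\lambda_{n+1}+\omega_{n+1})(Z_j)+\mathbb E_\delta[e_n(Z_\xi);\,Z_\xi>L].
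$$

The left side is $\gtrsim n^{-3/2}$ by (10). We show that the right side is $o(n^{-3/2})$.

Since $Z_\xi\ge-c$, Wald's identity gives

$$
\mathbb E_\delta\xi\le\frac{\delta+c}{\varepsilon}=O(a),\qquad \Pr\nolimits_\delta(Z_\xi>L)\le\frac{\delta+c}{L}.
$$

Because $t<1$, we have $B_{n+n_0}=o(A_n)$. So (11) and (14) give $\omega_j\lesssim j^{-3}\mathbf 1_{[0,R]}$ for $j\le n+1$. There are four contributions.

- The $\omega_{n+1}$ terms contribute $O(n^{-3}\sum_jA_j)=O(n^{-3})$, by Lemma 4.1(c).
- The $\lambda_{n+1}$ terms contribute $O(a)\Pr(X>a-L)$, which decays faster than every power of $a$.
- By (6), $\sup e_n=O(n)$. The event $Z_\xi>2L$ therefore contributes $O(na)\Pr(X>L)$, which also decays faster than every power.
- For $x\le2L$, inequality (12) and Lemma 4.1(c) give
  $$
  e_n(x)\lesssim a^{1-3/t+o(1)}+e^{2\theta L}\sum_{j=1}^n\frac{j^{-3}}{n-j+1}=O(1/n).
  $$
  So the event $L<Z_\xi\le2L$ contributes $O(1/(nL))=o(n^{-3/2})$.

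This contradiction shows that $\liminf n^*/N_a\ge1$.

In each regime we have found dates with $d_n\to0$, so $d_{n^*}\to0$. Theorem 4.3 also gives $d_m\gtrsim1$. These two facts prove the last assertion. ∎

**Corollary 4.5 (Exact criterion).** *Let $\alpha=1$ and let demand have a log-concave density. Fix $c>\mu$, $\eta\in(0,c]$ and $m$. The order $s_m\ge s_{m+1}\ge\cdots$ holds for every cost ratio if and only if $\Pr(D<\eta)\Pr(D>c)=0$. Otherwise it fails for all sufficiently large $b/h$.*

*Proof.* Combine Theorem 3.3 with Theorem 4.4(a). ∎

For a full shutdown, $\eta=c$, we may take $\eta_0=\mu$ in Theorem 4.4(b). The heavy-traffic reversal then occurs for every log-concave density and every cost ratio, including $h>b$. The rise is concentrated at the first dates, since $d_n\asymp n^{-3/2}$ for $n\le tn^*$ with $t<1$ fixed. The peak itself is therefore flat.

## 5 Decision costs of the temporal ordering

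Wang and Dong [15, Proposition 5.1] showed that, for two dates in reversed order, a planner who enforces the conjecture does no better than one who ignores the date. Their convexity argument extends to the whole rising phase.

Let $\mathcal R_n(y)=\int_{s_n}^yg_n$. This is the long-horizon regret from ordering up to $y$ today and acting optimally afterward. Assume that the current stock and capacity make the levels under consideration feasible.

**Proposition 5.1.** *Let demand have a log-concave density and let $0<\alpha\le1$. For any prior $(\pi_n)$ on $\{m,\dots,n^*\}$ that gives positive weight to at least two dates,*

$$
\min_{y_m\ge\dots\ge y_{n^*}}\sum_n\pi_n\mathcal R_n(y_n)=\min_y\sum_n\pi_n\mathcal R_n(y)>0 .
$$

*Proof.* Given nonincreasing $(y_n)$, consider the closed intervals with endpoints $y_n$ and $s_n$. For $i<j$ we have $y_i\ge y_j$ and $s_i<s_j$, so neither interval lies entirely above the other. The intervals meet pairwise and therefore share a point $y$. By convexity, $\mathcal R_n(y)\le\mathcal R_n(y_n)$ for every $n$. Constant sequences are feasible, so the two minima agree.

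Since $n^*>m$, Theorem 3.3(b) gives $\Pr(D>c)>0$. The minimizers $s_n$ are then unique and distinct, so the common value is positive. ∎

The right side is the value of learning the date before today's order instead of just after it. By Theorem 4.4, the range of dates over which the conjectured order forfeits this value can be arbitrarily long. Restricting a policy search to single-peaked tables costs nothing.

## 6 Conclusion

With constant capacity and log-concave demand, the long-horizon response to one announced outage is single-peaked in its date. The conjectured order is the case in which the peak comes first. Suppose that costs are undiscounted, demand has a density, and it can both exceed capacity and fall below the loss. Then the peak moves out logarithmically in the cost ratio and almost quadratically in the reciprocal of spare capacity. The order is strictly reversed all the way to it.

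We have not proved a shape theorem for short horizons, for several outages, or for random capacities observed through a rolling window. The location of the peak under discounting also remains open.

## Appendix A. The long-horizon limit

*Proof of Lemma 2.1(a).* Put $\phi_T=\mathcal L_c^T0$ and $W(y)=\sum_{j\ge1}\Pr(S_j>y-c)$. Chernoff's bound shows that $W(y)=O(1+|y|)$, and that $W(y)\to0$ as $y\to\infty$. Also $W(y)=\Pr(D>y)+\mathbb E\,W(y-X)$. For $T\ge1$, induction gives $\phi_T\le-b$ on $(-\infty,0)$ and

$$
h-(h+b)W(y)\le\phi_T(y)\le h\sum_{j\ge0}\Pr(D_1+\dots+D_j\le y).
$$

Both bounds grow at most linearly.

Next, $\phi_T\wedge0$ is nonincreasing in $T$. The first comparison is trivial. For the inductive step it suffices to consider $y$ with $\phi_T(y)<0$. There $\phi_T(y-D)^+=0$, so

$$
\phi_{T+1}(y)=G(y)+\alpha\mathbb E[\phi_T(y-X)\wedge0]\le G(y)+\alpha\mathbb E[\phi_{T-1}(y-X)\wedge0]\le\phi_T(y).
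$$

Hence $\phi_T\wedge0$ converges.

The gap $u=\limsup\phi_T-\liminf\phi_T$ is locally bounded and vanishes on $(-\infty,0)$. By Fatou's lemma, $u(y)\le\mathbb E\,u(y-D)$. Iteration gives $u=0$.

Dominated convergence now gives $g=\mathcal L_cg$ and $J_0'=\mathcal L_c^{n-m}\mathcal L_{c-\eta}^m\phi_{T+1-n}\to g_n$. The sign and growth claims follow from the bounds above and (1). With a density, each $g_n$ is the convolution of a monotone function of linear growth with that density, so it is continuous. ∎

*Proof of Lemma 2.1(b).* Put $\underline g(y)=G(y)+\alpha\mathbb E[g(y-X)\wedge0]$. This function equals $g$ on $(-\infty,s]$, and it is positive above $s$. Indeed, if $\Pr(D>c)>0$, then $\Pr(0<X<y-s)>0$ for $y>s$, so the expectation increases strictly. Otherwise $G(s)=0$, and $G$ increases strictly at $s$.

For $n\ge m$, let $u_n=(g\wedge0)-(g_n\wedge0)\ge0$. Then

$$
g_{n+1}\ge\underline g-\mathbb E\,u_n(\cdot-X),\qquad\text{and hence}\qquad u_{n+1}\le\mathbb E\,u_n(\cdot-X).
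$$

So $g_{m+j}(y)\ge\underline g(y)-\mathbb E\,u_m(y-S_j)$ for $j\ge1$. The last expectation tends to zero, because $u_m$ vanishes above $s_m$ and grows at most linearly. Thus $s_n\to s$.

Now let $\Pr(D>c)>0$, and let $D_-<c<D_+\le\infty$ be the endpoints of the support. By (1) and (2), all targets exceed $D_-$.

Suppose that $g_n=\mathcal L_qg_{n-1}$ is constant and nonpositive on an interval $(y,y')$. The nondecreasing functions $\ell'$ and $\Phi_qg_{n-1}$ are then both constant on $Q=(y-D_+,\,y'-D_-)$. If the second constant were nonnegative, the first would be $-b$. This would force $Q\subset[s_{n-1}-q,0]$, which is too short to contain $Q$. So $g_{n-1}$ is constant and negative on $Q+q$.

Repeat this argument down to $g$, and then apply it repeatedly to $g=\mathcal L_cg$. It produces intervals on which $g<0$, with right endpoints that increase by $c-D_->0$ each time. This is impossible. Hence each $g_n$ has one zero, and the convergence of $J_0'$ implies the convergence of the targets. ∎

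## Appendix B. Random-walk estimates

We use three standard facts.

*Duality* [2, Section VIII.2]. For $j\ge1$, the measure $\Pr_0(\tau>j,S_j\in\cdot)$ equals $\Pr(S_j>M_{j-1},S_j\in\cdot)$. Under negative drift,

$$
\sum_{j\ge0}\Pr\nolimits_0(\tau>j,\ S_j\in\cdot)=\mathbb E_0\tau\ \Pr(M\in\cdot).\tag{15}
$$

Identity (15) also holds with $\tau$ replaced by $\tau'=\min\{j:S_j<0\}$.

*Log-concavity.* It is preserved by convolution, reflection and exponential tilting, and it implies an increasing hazard rate. A log-concave density with mean 0 and variance 1 is at most 1 everywhere. It is bounded below by a universal positive constant on $[-1/9,1/9]$ [11, Lemma 5.5 and Theorem 5.14].

*Harris's inequality* [3, Theorem 2.15]. Increasing functions of independent real random variables are nonnegatively correlated.

If the domain of $\Lambda$ has a finite right endpoint $\gamma_1$, then $f(x)e^{\gamma_1x}$ is eventually nondecreasing, so $\Lambda\to\infty$ there. Otherwise $\Pr(X>0)>0$ gives $\Lambda(\gamma)\to\infty$ as $\gamma\to\infty$. Hence $\theta$ exists and is interior to the domain. It is at most its value $\bar\theta$ at $c=\bar c$.

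*Proof of Lemma 4.1(a).* By duality, $U_n(y,t)$ is the expected number of record highs in $(y,y+t]$ up to time $n$.

Since the hazard rate increases, the overshoot at the first passage above $y$ is stochastically at most $X$ conditioned on $X>0$. This holds conditionally on the time of passage. Therefore

$$
U_n(y,t)\ge\Pr(M_n>y)\Pr(X\le t\mid X>0)\gtrsim t\Pr(M_n>y).
$$

Each record is followed by a step larger than $\delta$ with probability at least $p$. At most $1+t/\delta$ records in $(y,y+t]$ can be followed by such a step. So $p\,U_n(y,t)\le(1+t/\delta)\Pr(M_n>y)$.

Under the $\theta$-tilted law the walk passes $y$ almost surely. Hence $\Pr(M>y)$ equals $e^{-\theta y}$ divided by the conditional mean of $e^{\theta\cdot\text{overshoot}}$. This mean lies between 1 and

$$
\mathbb E[e^{\theta X}\mid X>0]\le\bigl(\mathbb E e^{\bar\theta D}/p\bigr)^{\theta/\bar\theta},
$$

where we used Jensen's inequality. This proves the bounds on $\Pr(M>y)$.

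It follows that the measure (15) gives mass $\lesssim e^{-\theta z}$ to $[z,z+R]$. The density of $X$ vanishes below $-\bar c$, and it is $\lesssim e^{-\theta'x}$ for some fixed $\theta'>\bar\theta$. Conditioning on the position before the last step gives

$$
U_\infty(y,t)\lesssim t\sum_{0\le iR\le y+R+\bar c}e^{-\theta iR}\,e^{-\theta'(y-iR)}\lesssim te^{-\theta y}.\qquad∎
$$

*Proof of Lemma 4.1(b).* Split each path at its minimum $z\in[0,x]$, which is a record low or the starting point. By the counting argument in (a), the expected number of such points is at most $(1+x/\delta)/p$. Each contributes at most $U_n(y-z,R)\lesssim\Pr(M_n>y-x)$. ∎

*Proof of Lemma 4.1(c).* Tilt by the minimizer $\gamma_0\in(0,\theta)$ of $\Lambda$, and mark the tilted law with a tilde. The steps are now centered and log-concave, with variance $\asymp1$. So for $n\ge1$ the density of $S_n$ is $\lesssim n^{-1/2}$ everywhere. It is $\gtrsim n^{-1/2}$ on $[-\delta\sqrt n,\delta\sqrt n]$ if $\delta$ is small. In particular $\tilde{\mathbb E}S_n^\pm\gtrsim\sqrt n$.

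By the hazard-rate comparison, mean overshoots in either direction are $\lesssim1$. Harris's inequality and optional stopping give

$$
\tilde\Pr_x(\tau>n)\,\tilde{\mathbb E}S_n^+\le\tilde{\mathbb E}_x[Z_n;\tau>n]\le x+C .
$$

Thus $\tilde\Pr_x(\tau>n)\lesssim(1+x)n^{-1/2}$. The same bound holds for the walk with steps $-X$. By time reversal,

$$
\int_0^\infty\tilde\Pr_z(\tau>k,\ Z_k\le R)\,dz=\int_0^R\tilde\Pr(y-S_i>0\text{ for all }i\le k)\,dy\lesssim k^{-1/2}.
$$

For $n\ge3$, split the path into three nearly equal blocks. Use the survival bound on the first, the density bound on the second and the last display on the third. This gives

$$
\tilde\Pr_x(\tau>n,\ Z_n\le R)\lesssim n^{-1}\min\{1,(1+x)n^{-1/2}\}.
$$

On this event the likelihood ratio $e^{-nI-\gamma_0S_n}$ is at most $e^{-nI+\theta x}$. Both upper bounds follow, and they are trivial for $n\le2$.

If $S_n>0$, some cyclic shift of the steps has all its partial sums positive. So for $n\ge1$,

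$$
\Pr\nolimits_0(\tau>n,\ S_n\le\delta)\ge n^{-1}\Pr(0<S_n\le\delta)\gtrsim n^{-3/2}e^{-nI}.
$$

The case $n=0$ is trivial. ∎

## Appendix C. Calculations for the examples

### C.1 Exponential demand

Here $\theta=1/2$ and $\Pr(M>y)=e^{-y/2}/2$, so $s=\log400$. For $y>0$ the stationary equation gives $g+g'=1+\Phi_cg$. Hence $g(s+z)=z$ for $z\ge0$, and $\psi(x)=e^x-1$ on $[0,c]$. On that interval (6) gives

$$
e_1(x)-\psi(x)=c-x-\tfrac{57}{80}e^x ,
$$

whose zero is $d_1\approx0.3625$. Moreover

$$
\int_0^\infty e_1(y)e^{-y}dy=\frac{3(1+s)-c}{80}+\frac{5c-6}{4}\approx0.4777 .
$$

Put $\Omega(x)=\int_x^{d_1}\bigl[(c-y)e^{-y}-\tfrac{57}{80}\bigr]dy$. For $0\le x\le d_1$, a second use of (6) gives

$$
e^{-x}e_2(x)=\tfrac3{80}+\Omega(x)+\tfrac14\Bigl(\int_0^\infty e_1(y)e^{-y}dy-\Omega(0)\Bigr).
$$

At $x=d_1$ this is less than $0.16$, whereas $e^{-d_1}\psi(d_1)>0.30$. So $d_2<d_1$. Solving $e_2=\psi$ gives $d_2\approx0.1713$.

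### C.2 Demand equal to 2 or 7

Here $X\in\{-2,3\}$. For $y\le s$ we have $g(y)=G(y)+\mathbb E[g(y-X);\,y-X<s]$. Put $\Gamma(y)=1-(1+b)\Pr(M+D>y)$. Iterating up to $\tau$ or $\tau'$ and using (15) gives

$$
g(s)=\mathbb E_0\tau\,\Gamma(s),\qquad g(s-1)=\mathbb E_0\tau'\,\Gamma(s-1),\qquad g(s-2)\le\mathbb E_0\tau'\,\Gamma(s-2).
$$

The law of $M+D$ charges every integer that is at least 2. Let $1/(1+b)$ increase to $\Pr(M+D>29)$. Near this limit $s=30$ and $\psi(1)\to0$, while

$$
\kappa=\min\{\tfrac34g(s),\ \psi(2)\}
$$

stays bounded away from zero. Take $b$ close enough to the limit that $\psi(1)<3\kappa/16$.

The derivation of (6) remains valid at integers $x\ge1$. We have $d_n\ge x$ exactly when $e_n(x)\ge\psi(x)$. Also $\lambda_n(x)=0$ for $x\le23$, and $\omega_{n+1}=0$ whenever $n\ge1$ and $d_n\le2$.

On $\{1,\dots,14\}$, the recursion shows in turn that $e_1$ is supported on $\{1,2\}$, $e_2$ on $\{3,4\}$, and $e_3$ on $\{1,5,6\}$. It gives

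$$
e_1(1)\ge\kappa,\qquad e_2(1)=0,\qquad e_2(4)=\tfrac34\kappa,\qquad e_3(1)=\tfrac3{16}\kappa,\qquad e_4(1)=0 .
$$

Therefore $d_1,d_3\ge1$ and $d_2=d_4=0$, which means $s_1<s_2>s_3<s_4$.
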